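# Hierarchical Beamforming: Worst-Case Scheduling, Shearer's Region and Free Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical beamforming, the beams form a tree and no beam can transmit together with one of its ancestors. We ask how badly a scheduler can perform if it never leaves idle a backlogged beam that it could activate. We show that priority to the deepest beams is the worst such scheduler: for every input and at all times, it maximizes the backlog along every path from the root. Under independent Poisson traffic with finite mean flow sizes, all these schedulers are stable if and only if the loads satisfy Shearer's condition for the Lovász local lemma. For every tree with $L\ge2$ leaves, the fraction of capacity guaranteed under such traffic is exactly $1-(L-1)L^{-L/(L-1)}\sim(\ln L)/L$, whereas the general theory gives $1/L$. For exponential flow sizes, we obtain the exact worst-case mean backlog of each path by alternating classical and free convolutions along the tree. Finally, hierarchical codebooks give the only connected conflict graphs on which Shearer's condition is exact for all independent Poisson traffic.

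## 1 Introduction

A hierarchical codebook combines wide beams, which provide coverage, with narrow beams, which provide high data rates. Floquet, Combes and Altman [1] model it by a tree in which a beam conflicts with its ancestors and descendants. They determine the capacity region and the flow-level performance of proportional fairness. They also study the Maximal Throughput (MT) allocation, which gives priority to deep beams. For MT they compute the stationary void probabilities and observe that shallow beams can be overloaded inside the capacity region. Their formula for its flow throughput involves the second moment of a busy period, which they approximate.

A deployed scheduler may follow neither rule, since it may take account of deadlines, service classes or flow sizes. Most reasonable rules are nevertheless *maximal*: a backlogged beam is idle only when a conflicting beam is active. We ask what this property alone guarantees.

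Two lines of work bear on this question. The first concerns general conflict graphs in slotted time. Maximal scheduling is stable when the load of each vertex and its neighbours is less than one [2, 3]. This guarantees a fraction $1/\kappa$ of the capacity region, where the interference degree $\kappa$ is the largest number of mutually compatible neighbours of a vertex. For a codebook with $L\ge2$ leaves, $\kappa=L$. Better guarantees are obtained in [4] by choosing the scheduler's priorities.

The second concerns linear networks, which correspond to codebooks of height one. Bonald and Massoulié [5] give the stability condition under priority to the short routes. Verloop, Ayesta and Borst [6] compare workloads under different policies on each sample path. These works are the closest to ours, and the height-one cases of Theorems 1 and 2 should be credited to them.

In this article we determine the worst case for every codebook. We prove that MT maximizes the backlog on every path from the root, for every input. For independent Poisson traffic, we deduce that the loads at which all maximal schedulers are stable form Shearer's region [7], and we compute the exact fraction of capacity that it contains. This fraction exceeds $1/L$ by a factor of about $1+\ln L$. On general graphs the same traffic assumption does not improve on $1/\kappa$. For exponential flow sizes we solve MT by free convolution, which also gives the second moment missing from [1]. We then determine the conflict graphs on which Shearer's condition is sufficient, and those on which it is exact.

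Section 2 presents the model and Section 3 the sample path comparison. Sections 4 and 5 treat stability and guaranteed capacity, and Section 6 treats flow throughput. Section 7 considers general graphs, Section 8 gives examples and Section 9 concludes.

## 2 The model

### 2.1 Hierarchical codebook

The beams are the vertices $V$ of a finite tree with root $1$. We write $\mathcal A(v)$, $\mathcal D(v)$ and $\mathcal C(v)$ for the ancestors, descendants and children of $v$, and set $\bar{\mathcal A}(v)=\mathcal A(v)\cup\{v\}$ and $\bar{\mathcal D}(v)=\mathcal D(v)\cup\{v\}$. Two beams *conflict* if one is an ancestor of the other. A set of beams without conflicts is *admissible*.

### 2.2 Traffic and schedulers

Flows arrive at beam $v$ as a Poisson process of rate $\lambda_v\ge0$. Their sizes, measured in transmission time, are positive and identically distributed with finite mean $1/r_v$. All arrival processes and sizes are independent. The load of $v$ is $\rho_v=\lambda_v/r_v$. The capacity region is $\{\|\boldsymbol\rho\|<1\}$ [1, Proposition 2], where
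$$\|\boldsymbol\rho\|=\max_{v\in V}\sum_{u\in\bar{\mathcal A}(v)}\rho_u .$$

The system starts empty. Let $X_v(t)$ be the work arriving at $v$ during $[0,t]$, and $\gamma_v(t)$ the share of time given to $v$ at time $t$. The backlog of $v$ is
$$W_v(t)=X_v(t)-\int_0^t\gamma_v(s)\,ds ,$$
and $|\mathbf W|=\sum_vW_v$. A beam is *backlogged* if $W_v>0$. A set of beams is *empty* if none of them is backlogged.

**Definition 1.** A scheduler is *maximal* if, at each instant, it shares all of the time among inclusion-maximal admissible sets of backlogged beams. The shares are measurable in $t$. They may depend on the whole past, including flow sizes, and on independent randomness.

All static priority rules and all Pareto-efficient allocations, including the $\alpha$-fair ones, are maximal. MT activates $v$ exactly when $v$ is backlogged and $\mathcal D(v)$ is empty. We mark quantities under MT with a star.

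A scheduler is *stable* if
$$\lim_{c\to\infty}\ \sup_{T>0}\ \frac1T\int_0^T\mathbb P(|\mathbf W(t)|>c)\,dt=0 .$$
For the Markov models of [1], this amounts to positive recurrence.

### 2.3 Notation and a renewal fact

Starting from the leaves, define
$$q_v=\prod_{u\in\mathcal C(v)}p_u,\qquad p_v=q_v-\rho_v ,\tag{1}$$
where $q_v=1$ for a leaf. For $U\subset V$, define
$$I_U=\sum_{Z\subset U\text{ admissible}}(-1)^{|Z|}\prod_{v\in Z}\rho_v .$$

*Shearer's condition* is that $I_U>0$ for all $U\subset V$. It is the optimal hypothesis in the Lovász local lemma for events of probabilities $\rho_v$ whose dependency graph is the conflict graph [7]. We use only its definition.

We will need the following consequence of the renewal theorem [8, Chapters V and VI].

**Fact 1.** Suppose that a system fed by the above traffic regenerates whenever it empties, and then stays empty until its next arrival. Let $\Lambda$ be its arrival rate and $B\in(0,\infty]$ its busy period. The probability that it is empty at time $t$ converges to $\pi=1/(1+\Lambda\,\mathbb E B)$, with $\pi=1$ if $\Lambda=0$. The fraction of time during which it is empty converges almost surely to $\pi$. If $\pi>0$, the work that has arrived since it was last empty is tight in $t$.

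## 3 The worst maximal scheduler

### 3.1 Sample path comparison

The first result needs no probabilistic assumption.

**Theorem 1.** Fix any input with finitely many arrivals in bounded intervals. For every maximal scheduler, every $v\in V$ and every $t\ge0$,
$$\sum_{u\in\bar{\mathcal A}(v)}W_u(t)\le\sum_{u\in\bar{\mathcal A}(v)}W^\star_u(t).$$
In particular, the system is empty whenever it would be empty under MT.

### 3.2 Proof of Theorem 1

Let $Y_v=\sum_{u\in\bar{\mathcal A}(v)}(W_u-W_u^\star)$ and $Y=\max_vY_v$. The inputs cancel, so these functions are Lipschitz and vanish at $0$. For almost every $t$, each $v$ attaining the maximum satisfies
$$Y'(t)=Y_v'(t)=\sum_{u\in\bar{\mathcal A}(v)}\gamma^\star_u(t)-\sum_{u\in\bar{\mathcal A}(v)}\gamma_u(t).\tag{2}$$
Both sums lie in $[0,1]$. It suffices to show that $Y'(t)\le0$ at every such $t$ with $Y(t)>0$.

Choose a maximizer $v$ of smallest depth. Then $W_v(t)>W_v^\star(t)$, so $v$ is backlogged under the given scheduler.

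Suppose first that a descendant of $v$ is backlogged under MT. Then MT activates no beam of $\bar{\mathcal A}(v)$, and the first sum in (2) is $0$.

Otherwise, every $w\in\mathcal D(v)$ satisfies $0\ge Y_w(t)-Y_v(t)\ge W_w(t)$. Hence $\mathcal D(v)$ is also empty under the given scheduler. Every maximal admissible set of backlogged beams then contains $v$ or an ancestor of $v$, and the second sum in (2) is $1$.

In both cases $Y'(t)\le0$. $\square$

## 4 Stability of all maximal schedulers

### 4.1 Stability region

**Theorem 2.** For any codebook and the traffic of Section 2.2, the following are equivalent:

- (a) every maximal scheduler is stable;
- (b) MT is stable;
- (c) $p_v>0$ for all $v\in V$;
- (d) Shearer's condition holds.

When they hold, every maximal scheduler satisfies $\liminf_{t\to\infty}\mathbb P(\mathbf W(t)=0)\ge I_V=p_1$, with equality for MT.

The criterion depends on flow sizes only through their means, and (c) can be checked in $O(|V|)$ operations. Recursion (1) is the one satisfied by the stationary void probabilities in [1, Theorem 4].

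### 4.2 Proof of Theorem 2

**Void probabilities.** Consider MT. Let $P_v(t)$ and $Q_v(t)$ be the probabilities that $\bar{\mathcal D}(v)$ and $\mathcal D(v)$, respectively, are empty at time $t$. Let $K_v(t)$ and $J_v(t)$ be the respective amounts of time in $[0,t]$ during which they are empty. Each subtree evolves according to its own input only, so
$$Q_v(t)=\prod_{u\in\mathcal C(v)}P_u(t),\qquad W_v^\star(t)=X_v(t)-J_v(t)+K_v(t).\tag{3}$$

Fact 1 applies to both sets. Writing $\pi_v=\lim_tP_v(t)$, we obtain almost surely
$$\frac{W_v^\star(t)}t\longrightarrow\rho_v-\prod_{u\in\mathcal C(v)}\pi_u+\pi_v .$$
This limit is nonnegative. It is zero if $\pi_v>0$, because $W_v^\star$ then vanishes at arbitrarily large times. Therefore
$$\pi_v=\Big(\prod_{u\in\mathcal C(v)}\pi_u-\rho_v\Big)^+ .\tag{4}$$
It follows that $\pi_1>0$ if and only if (c) holds, in which case $\pi_v=p_v$ for all $v$.

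**Stability.** Under (c), Fact 1 shows that $|\mathbf W^\star(t)|$ is tight. Theorem 1 gives $W_v(t)\le|\mathbf W^\star(t)|$, which proves (a). It also gives $\mathbb P(\mathbf W(t)=0)\ge P_1(t)\to p_1$.

Clearly (a) implies (b). Assume (b), and choose $c$ such that all time averages of $\mathbb P(|\mathbf W^\star(t)|\le c)$ are at least $1/2$. A nonempty system completes work at rate at least one, so
$$P_1(t+c)\ge e^{-c\sum_v\lambda_v}\,\mathbb P(|\mathbf W^\star(t)|\le c).$$
Averaging over $t$ gives $\pi_1>0$, hence (c).

**Shearer's condition.** An admissible subset of $\bar{\mathcal D}(v)$ is either $\{v\}$ or a union of admissible subsets of the children's subtrees. Thus $I_{\bar{\mathcal D}(v)}=p_v$, and (d) implies (c).

Conversely, assume (c) and set the loads outside $U$ to zero. By induction from the leaves, no $p_v$ decreases. The new value of $p_1$ is $I_U$, which is therefore positive. $\square$

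## 5 Guaranteed fraction of capacity

### 5.1 Exact value

Shearer's region depends on the shape of the tree. The largest multiple of the capacity region that it contains depends only on the number of leaves.

**Theorem 3.** Consider a codebook with $L\ge2$ leaves and the traffic of Section 2.2. Define
$$\theta_L=1-(L-1)L^{-L/(L-1)}=\frac{1+\ln L+o(1)}L .$$
If $\|\boldsymbol\rho\|<\theta_L$, every maximal scheduler is stable. There are loads with $\|\boldsymbol\rho\|=\theta_L$ at which MT is unstable.

### 5.2 Proof of Theorem 3

Let $a=1-L^{-1/(L-1)}$, so that $L(1-a)^{L-1}=1$ and $\theta_L=a+(1-a)/L$.

**Instability.** Give load $a$ to each leaf, load $(1-a)^L=(1-a)/L$ to the root, and no load to the other beams. Then $\|\boldsymbol\rho\|=\theta_L$ and $p_1=0$, so MT is unstable by Theorem 2.

**Auxiliary functions.** For $1\le k\le L$ and $0\le x<\theta_L$, let
$$f_k(x)=\big(1-\min(x,a)\big)^k\Big(1-k\,\frac{(x-a)^+}{1-a}\Big)>0 .$$
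In particular $f_1(x)=1-x$. The function $k\mapsto\ln k+(k-1)\ln(1-a)$ is concave and vanishes at $1$ and $L$, so it is nonnegative between them. Hence
$$f_k'(x)=-k\big(1-\min(x,a)\big)^{k-1}\le-1.\tag{5}$$
The inequality $\prod_i(1-y_i)\ge1-\sum_iy_i$, valid for $y_i\in[0,1]$, gives
$$\prod_if_{k_i}(x)\ge f_k(x)\quad\text{whenever } k=\sum_ik_i\le L.\tag{6}$$

**Induction.** Assume $\|\boldsymbol\rho\|<\theta_L$. Let $L_v$ be the number of leaves in $\bar{\mathcal D}(v)$, and let $x_v<\theta_L$ be the largest total load on a downward path starting at $v$. We claim that $p_v\ge f_{L_v}(x_v)$.

For a leaf this is an equality. Otherwise $x_u\le x_v-\rho_v$ for each child $u$, so (5) and (6) yield
$$p_v\ge\prod_{u\in\mathcal C(v)}f_{L_u}(x_v-\rho_v)-\rho_v\ge f_{L_v}(x_v-\rho_v)-\rho_v\ge f_{L_v}(x_v).$$
All $p_v$ are therefore positive, and Theorem 2 applies. $\square$

## 6 Flow level performance in the worst case

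In this section flow sizes are exponential, and under MT the flows of a beam share its time equally. Let $N_v^\star(t)$ be their number. Let $\ell_v=\sum_{u\in\mathcal D(v)}\lambda_u$ and, when $\ell_v>0$, let $B_v$ be the busy period of $\mathcal D(v)$ under MT.

### 6.1 Exact solution

We recall some facts from free probability [9, Lecture 12]. For a compactly supported probability measure $\mu$, the function $g_\mu(z)=\int(z-x)^{-1}\mu(dx)$ is invertible near infinity. Put $R_\mu(w)=g_\mu^{-1}(w)-1/w$ for small $w$.

**Fact 2.** If $\mu,\nu$ are compactly supported probability measures on $[0,\infty)$, there is a unique such measure $\mu\boxplus\nu$, their *free convolution*, with $R_{\mu\boxplus\nu}=R_\mu+R_\nu$. For $\rho\ge0$ and $r>0$, there is such a measure $\mathrm{MP}(\rho,r)$, the Marchenko–Pastur law, with $R(w)=\rho r/(1-rw)$.

Define measures from the leaves upwards. Let $\nu_v$ be the ordinary convolution of the measures $\mu_u$, $u\in\mathcal C(v)$, with $\nu_v=\delta_0$ for a leaf. Then set
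$$\mu_v=\nu_v\boxplus\mathrm{MP}(\rho_v,r_v),\qquad \tau_v=\int_{(0,\infty)}\frac{\nu_v(dx)}x .$$

**Theorem 4.** Consider MT with independent Poisson arrivals and exponential flow sizes.

(i) For all loads, $P_v(t)=\int e^{-tx}\mu_v(dx)$ and $Q_v(t)=\int e^{-tx}\nu_v(dx)$.

(ii) If Shearer's condition holds, then $\tau_v<\infty$ and
$$\lim_{t\to\infty}\mathbb E N_v^\star(t)=r_v\lim_{t\to\infty}\mathbb E W_v^\star(t)=\frac{\rho_v(1+r_v\tau_v)}{p_v}.$$

(iii) If moreover $\ell_v>0$, then $\mathbb E B_v^2=2\tau_v/(\ell_vq_v^2)$.

When $\lambda_v>0$, the flow throughput $\lambda_v/\lim_t\mathbb EN_v^\star(t)$ of MT is thus $r_vp_v/(1+r_v\tau_v)$. Combining (ii) with Theorem 1 gives a sharp bound for all schedulers.

**Corollary 1.** With exponential flow sizes and under Shearer's condition, every maximal scheduler satisfies, for all $v$,
$$\limsup_{t\to\infty}\sum_{u\in\bar{\mathcal A}(v)}\mathbb E W_u(t)\le\sum_{u\in\bar{\mathcal A}(v)}\frac{\rho_u}{p_u}\Big(\frac1{r_u}+\tau_u\Big),$$
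and MT attains equality.

For one beam, (i) is the classical spectral representation of the M/M/1 queue [10]. Mixtures of exponentials were used for single-server priority queues by Keilson [11]. Charlesworth and Jekel [12] showed that positivity of the polynomials $I_U$ governs atoms in mixtures of classical and free independence. This agrees with (i), by which MT is stable exactly when $\mu_1$ has an atom at $0$.

### 6.2 Proof of Theorem 4

We argue by induction from the leaves and drop the index $v$. Hats denote Laplace transforms at $s>0$, and $e^{-\infty}=0$.

**Passage times.** Let $S(x)=\inf\{t:J(t)>x\}$ and $T(x)=\inf\{t:K(t)>x\}$. When $S(x)$ is finite, $\mathcal D(v)$ is empty at that time. By the strong Markov property, the nonincreasing function $x\mapsto\mathbb Ee^{-sS(x)}$ is multiplicative. Its integral over $x\ge0$ equals $\mathbb E\int_0^\infty e^{-st}dJ(t)=\hat Q(s)$. The same argument applies to $T$, so
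$$\mathbb Ee^{-sS(x)}=e^{-x/\hat Q(s)},\qquad \mathbb Ee^{-sT(x)}=e^{-x/\hat P(s)}.\tag{7}$$

By (3), $J-X=K-W^\star\le K$, with equality whenever $K$ is increasing. Thus $K$ is the running supremum of $J-X$, and $T(x)$ is the first passage time of $J-X$ above $x$.

At time $S(x)$, the process $J-X$ has not yet exceeded $x$ and equals $x-X(S(x))$. Its subsequent increments form an independent copy of it. Hence
$$T(x)=S(x)+T'\big(X(S(x))\big),$$
where $T'$ is an independent copy of $T$. The input $X$ is independent of $S$ and satisfies $\mathbb Ee^{-yX(t)}=e^{-t\lambda y/(r+y)}$. Taking transforms and using (7), we obtain
$$\hat P(s)=\hat Q(\eta),\qquad \eta=s+\frac{\lambda}{1+r\hat P(s)}.\tag{8}$$

**Free convolution.** By induction and (3), $Q(t)=\int e^{-tx}\nu(dx)$, so that $\hat Q(s)=-g_\nu(-s)$. For large $s$, the number $w=-\hat P(s)$ is small and $\eta\ge s$ is large. Equation (8) then reads
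$$-s=g_\nu^{-1}(w)+\frac{\rho r}{1-rw}=g_\mu^{-1}(w).$$
Thus $\hat P(s)=\int(s+x)^{-1}\mu(dx)$ for large $s$. Since $P$ is continuous, uniqueness of Laplace transforms proves (i).

**Expected number of flows.** Under Shearer's condition, (i) and (4) give $\mu(\{0\})=p$ and $\nu(\{0\})=q$. Hence $P(t)\ge p$, $Q(t)\ge q$ and $\tau=\int_0^\infty(Q(t)-q)\,dt$. Put $c=\int_0^\infty(P(t)-p)\,dt$. From
$$Q_v(t)-q_v\le\sum_{u\in\mathcal C(v)}(P_u(t)-p_u)$$
we see that $\tau_v$ is finite if $c_u$ is finite for every child $u$.

Multiply (8) by $\eta$ and use $q=p+\rho$. This gives
$$\hat P(s)-\frac ps=\frac\eta s\Big(\hat Q(\eta)-\frac q\eta\Big)+\frac{\rho}{s+rs\hat P(s)} .$$
As $s\downarrow0$, we have $s\hat P(s)\to p$ and $\eta/s\to q/p$. By monotone convergence,
$$c=\frac{q\tau+\rho/r}{p}.\tag{9}$$
All $c_v$ and $\tau_v$ are therefore finite, by induction.

Taking expectations in (3) yields
$$\mathbb EW^\star(t)=\int_0^t(P-p)-\int_0^t(Q-q)\longrightarrow c-\tau=\frac\rho p\Big(\frac1r+\tau\Big).$$
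Residual sizes are exponential, so $\mathbb EN^\star(t)=r\,\mathbb EW^\star(t)$. This proves (ii).

**Busy period.** The set $\mathcal D(v)$ alternates between exponential idle periods of rate $\ell$ and busy periods. Consequently
$$s+\ell\big(1-\mathbb Ee^{-sB}\big)=\frac1{\hat Q(s)}=\frac sq-\frac{\tau s^2}{q^2}+o(s^2).$$
It follows that $1+\ell\,\mathbb EB=1/q$ and $\ell\,\mathbb EB^2/2=\tau/q^2$. $\square$

### 6.3 Evaluation and the exponential approximation

The moments of $\nu_v$ can be computed exactly along the tree. Ordinary cumulants add under convolution, free cumulants add under $\boxplus$, and the $j$-th free cumulant of $\mathrm{MP}(\rho,r)$ is $\rho r^j$ [9]. Let $m_0=1-q_v$, let $m_j$ be the $j$-th moment of $\nu_v$ for $j\ge1$, and define
$$\tau_v^{(k)}=\max_{a_0,\dots,a_{k-1}\in\mathbb R}\Big(2\sum_ia_im_i-\sum_{i,j}a_ia_jm_{i+j+1}\Big).$$

**Proposition 1.** Under the assumptions of Theorem 4(iii), $\tau_v^{(k)}$ increases to $\tau_v$ as $k\to\infty$. The exponential approximation of [1, Corollary 1] amounts to replacing $\tau_v$ by $\tau_v^{(1)}$. It therefore never underestimates the flow throughput.

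*Proof.* Expanding the square shows that
$$\tau_v-\tau_v^{(k)}=\min_{\deg f<k}\int_{(0,\infty)}\big(x^{-1}-f(x)\big)^2\,x\,\nu_v(dx),$$
where $f$ ranges over polynomials. The function $1/x$ belongs to $L^2(x\,\nu_v(dx))$ because $\tau_v<\infty$. Polynomials are dense in this space because the support is compact. This proves the first claim.

Means add under both convolutions, so $m_1=\ell_v$ and $\tau_v^{(1)}=(1-q_v)^2/\ell_v=\ell_vq_v^2(\mathbb EB_v)^2$. By Theorem 4(iii), this is the value that results from setting $\mathbb EB_v^2=2(\mathbb EB_v)^2$. $\square$

## 7 General conflict graphs

Maximal schedulers, stability and Shearer's condition make sense on any finite conflict graph. Call the condition *sufficient* on a graph if, for all traffic as in Section 2.2, it implies that every maximal scheduler is stable. Call it *exact* if the converse implication also holds for all such traffic.

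**Theorem 5.** (i) Shearer's condition is sufficient on a graph if and only if the graph has no induced path on four vertices.

(ii) It is exact if and only if every connected component is the conflict graph of a hierarchical codebook.

The logarithmic gain in Theorem 3 also fails on general graphs.

**Proposition 2.** Let $\kappa\ge2$ and $\theta>1/\kappa$. There is a graph of interference degree $\kappa$ on which some maximal scheduler is unstable, under independent Poisson traffic whose load vector lies in $\theta$ times the convex hull of the admissible sets.

Both results are proved in the appendix.

## 8 Numerical examples

**Guaranteed capacity.** The table compares the general guarantee with Theorem 3.

| $L$ | 2 | 6 | 16 | 64 | 256 |
|---|---|---|---|---|---|
| $1/L$ | 0.500 | 0.167 | 0.0625 | 0.0156 | 0.0039 |
| $\theta_L$ | 0.750 | 0.418 | 0.221 | 0.0785 | 0.0253 |

Take the ten-beam codebook of [1, Section 8], with the load vector given there multiplied by $x$. Recursion (1) gives
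$$p_1=\big[(1-0.61x)(1-0.18x)-0.2x\big]^2\big[(1-0.59x)^2-0.31x\big]-0.11x .$$
All maximal schedulers are stable exactly when $x$ is below the first positive zero, $x\approx0.563$. The neighbourhood condition of [2, 3] reaches $x\approx0.279$, and the capacity region ends at $x\approx0.990$.

**Flow throughput.** For a root with one leaf of load $\rho$ and rate $r$, equation (9) gives $\tau_1=\rho/(r(1-\rho))$, in agreement with [1, Theorem 3]. Since $\tau_1^{(1)}=\rho/r$, the ratio $\tau_1/\tau_1^{(1)}$ is unbounded as $\rho\to1$.

With two such leaves,
$$\tau_1=\frac{2\rho}r+\iint\frac{h(x)h(y)}{x+y}\,dx\,dy,\qquad h(x)=\frac{\sqrt{\big(4\rho r^2-(x-r-r\rho)^2\big)^+}}{2\pi rx},$$
where $h$ is the density of the continuous part of $\mathrm{MP}(\rho,r)$. At $\rho=1/2$ this exceeds $1/r$, while the exponential approximation gives $9/(16r)$.

## 9 Conclusion

On a hierarchical codebook, MT bounds the path backlogs of every maximal scheduler. Under independent Poisson traffic, this gives an exact stability guarantee, Shearer's region, and an exact guaranteed fraction of capacity. For exponential sizes, the worst-case mean path backlogs follow from classical and free convolutions. We have not determined the exact guarantee on other connected graphs, where by Theorem 5 it differs from Shearer's region for some traffic.

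## Appendix A. Proof of Theorem 5

**Stage 1: decomposition.** Suppose that the graph has no induced four-vertex path. Then $V$ can be split recursively, down to single vertices, so that each split $M=M_1\sqcup M_2$ is of one of two kinds [13]. In a *series* split every pair across the two parts conflicts, and in a *parallel* split none does. A vertex outside a set $M$ of this decomposition conflicts with all of $M$ or with none of it.

Fix a maximal scheduler. Let $b_M(t)\in[0,1]$ be the share of time that it gives to admissible sets meeting $M$. For a series split, $b_M=b_{M_1}+b_{M_2}$. For a parallel split,
$$b_M(t)=b_{M_i}(t)\quad\text{whenever } M_i \text{ contains a backlogged vertex.}\tag{10}$$
Indeed, an admissible set meeting $M$ contains no outside neighbour of $M$. If it missed $M_i$, the backlogged vertex could be added to it.

**Stage 2: a reference system.** We associate with each $M$ a rate $\beta_M(t)\in\{0,1\}$ that depends only on the input:

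- For $M=\{v\}$, it is the output rate of a unit-rate queue fed by $X_v$.
- For a series split, it is the output rate of a unit-rate fluid queue fed at rate $\beta_{M_1}+\beta_{M_2}$.
- For a parallel split, it is $\max(\beta_{M_1},\beta_{M_2})$.

Thus $\beta_M=0$ exactly when all reference queues belonging to $M$ and its subsets are empty.

Call $a$ a *starting time* for $M$ if $W_v(a-)=0$ for all $v\in M$. We claim that, for every starting time $a$,
$$\int_a^tb_M\le\int_a^t\beta_M\qquad\text{for all }t\ge a.\tag{11}$$
We use induction on $|M|$.

For a single vertex or a series split, let $F(u)$ be the input to the reference queue during $[a,u)$. Then $\int_a^ub_M\le F(u)$, by nonnegativity of the backlog in the first case and by induction in the second. Therefore
$$\int_a^tb_M\le\inf_{a\le u\le t}\big(F(u)+t-u\big).$$
The right side is the output during $[a,t]$ of a unit-rate queue with this input and no initial content. Initial content can only increase the output, so (11) holds.

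For a parallel split, let $\Delta(t)=\int_a^t(\beta_M-b_M)$. If (11) fails, let $t>a$ be the first time at which $\Delta$ reaches some level $-\varepsilon<0$. The set $M$ cannot be empty throughout a left neighbourhood of $t$, because $\Delta$ would be nondecreasing there. Arrivals are locally finite, so some $M_i$ contains a backlogged vertex throughout such a neighbourhood.

Let $a'$ be the last starting time for $M_i$ in $[a,t)$. By (10) and induction,
$$\int_{a'}^tb_M=\int_{a'}^tb_{M_i}\le\int_{a'}^t\beta_{M_i}\le\int_{a'}^t\beta_M .$$
Thus $\Delta(a')\le-\varepsilon$, contradicting the choice of $t$. This proves (11).

**Stage 3: sufficiency.** Throughout a busy period of the real system, $b_V=1$. By (11), $\beta_V=1$ there as well. Hence the real system is empty whenever the reference system is.

Let $\pi_M=\lim_t\mathbb P(\beta_M(t)=0)$, which exists by Fact 1. Independence gives $\pi_M=\pi_{M_1}\pi_{M_2}$ for a parallel split. The argument leading to (4), applied to the content of the reference queue, gives $\pi_{\{v\}}=(1-\rho_v)^+$ and, for a series split,
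$$\pi_M=(\pi_{M_1}+\pi_{M_2}-1)^+ .$$
The numbers $I_M$ satisfy the same recursions without the positive parts. Under Shearer's condition, therefore, $\pi_V=I_V>0$.

The real backlog is at most the work that has arrived since the reference system was last empty. This is tight by Fact 1, so the scheduler is stable.

**Stage 4: an induced path.** Suppose that $a,b,c,d$ form an induced path in this order. Give them loads $1/4$, $1/2$, $2/25$ and $3/4$, and give no load to other vertices. Sizes are exponential, with mean $100$ at $a$ and mean $1$ elsewhere, so that $\lambda_a=1/400$.

The values of $I_U$ on $ab$, $bc$, $cd$, $abc$, $bcd$ and $abcd$ are $0.25$, $0.42$, $0.17$, $0.19$, $0.045$ and $0.0025$. The values on single vertices are positive, and $I_U$ factors over connected components. Hence Shearer's condition holds.

Consider the following maximal scheduler, with equal sharing within each vertex:

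- Activate $d$ whenever it is backlogged.
- If exactly one of $a,b$ is backlogged, activate it. If both are, activate $a$ when $d$ is backlogged and $b$ otherwise.
- Activate $c$ when it is backlogged and neither $b$ nor $d$ is active.

Vertex $c$ can be served only when $b$ and $d$ are both empty. We bound this time according to the state of $a$.

The processes $W_a+W_b$ and $W_d$ are independent single-server workloads, each with load $3/4$. The probability that $a,b,d$ are all empty therefore tends to $1/16$.

While $a$ is backlogged, exactly one of $b,d$ is served unless both are empty. Their total number of flows then evolves as an M/M/1 queue with arrival rate $5/4$ and service rate $1$. From any initial state, this transient queue spends an expected total time of at most $1/(5/4-1)=4$ at zero. Each backlog period of $a$ begins with an arrival at $a$. So the expected time in $[0,T]$ during which $a$ is backlogged and $b,d$ are empty is at most $4\lambda_aT=T/100$.

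It follows that
$$\liminf_{T\to\infty}\frac{\mathbb EW_c(T)}T\ge\frac2{25}-\frac1{16}-\frac1{100}=\frac3{400}.$$
Since $\mathbb EW_c(T)^2\le\mathbb EX_c(T)^2=O(T^2)$, the Paley–Zygmund inequality bounds $\mathbb P(W_c(T)>T/400)$ away from zero for large $T$. The scheduler is unstable, which completes the proof of (i).

**Stage 5: an induced cycle.** Suppose that the graph has an induced four-cycle. Give each of its vertices load $0.3$ and exponential sizes of mean $1$, with no load elsewhere. Then $I_V=1-1.2+0.18<0$.

We use the quadratic Lyapunov function from the theory of maximal scheduling [2, 3]. Let $\mathcal N(v)$ consist of $v$ and its two neighbours on the cycle, and put
$$\Phi=\frac12\sum_vW_v\sum_{u\in\mathcal N(v)}W_u .$$
Under any maximal scheduler, service decreases $\Phi$ at rate $\sum_vW_v\sum_{u\in\mathcal N(v)}\gamma_u\ge|\mathbf W|$. Arrivals increase it at mean rate $0.9|\mathbf W|+1.2$. Since $\Phi\ge0$ and $\Phi$ starts at zero,
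$$\frac1T\int_0^T\mathbb E|\mathbf W(t)|\,dt\le12 .$$
All maximal schedulers are stable, so Shearer's condition is not exact.

**Stage 6: conclusion.** By Stages 4 and 5, exactness excludes induced paths and cycles on four vertices. Every component of such a graph is the ancestor–descendant graph of a rooted tree [14].

Conversely, suppose that every component has this form. A maximal scheduler is maximal on each component, and the polynomials $I_U$ factor over components. Theorem 2, applied to each component, shows that the condition is exact. $\square$

## Appendix B. Proof of Proposition 2

Take $m$ groups of $\kappa$ vertices, with conflicts exactly between different groups, and add a vertex $v$ that conflicts with all others. The interference degree is $\kappa$.

Choose $\theta'\in(1/\kappa,\theta)$. Give load $\theta'/m$ to every vertex of every group and load $\theta-\theta'$ to $v$, with exponential sizes of mean $1$. Each group is admissible, so these loads lie in $\theta$ times the convex hull of the admissible sets.

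Let the scheduler serve all backlogged vertices of the first group that has any, and serve $v$ only when all groups are empty. This scheduler is maximal.

Consider a busy period of the groups. Until two of its flows have arrived in the same group, exactly one flow is served at a time. Up to that moment, the number of flows evolves as an M/M/1 queue of load $\kappa\theta'>1$. For fixed $T$, the probability of such a repeat within time $T$ tends to zero as $m\to\infty$. Hence the busy period $B$ satisfies
$$\liminf_{m\to\infty}\mathbb P(B>T)\ge1-\frac1{\kappa\theta'}\qquad\text{for every }T,$$
and $\mathbb EB\to\infty$.

By Fact 1, for large $m$ the long-run fraction of time available to $v$ is less than $\theta-\theta'$. Its backlog then grows linearly almost surely. $\square$
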